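# Steering Subtract-a-Square with Logarithmically Many Extra Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

In subtract-a-square, two players take turns removing a square number of tokens from a heap. Computations suggest that about $n^{0.7}$ of the first $n$ heap sizes are cold (lost by the player to move), and that their digits imitate Ruzsa's construction of dense square-difference-free sets. We prove that such digit structures can be sustained forever by the squares together with $O(\log n)$ extra moves of size at most $n$, and that the extra moves can be used to choose the growth exponent. For every $\alpha\in[2/3,\,0.733]$ and every $n_0$, there is such a set of extra moves, all larger than $n_0$, that gives the game $\Theta(n^\alpha)$ cold positions up to $n$. For the cold sets that we construct, logarithmically many non-square moves are also necessary. The exponent of the unmodified game remains unknown, but our result shows that no argument insensitive to $O(\log n)$ added moves can determine it, even with the help of a finite computation. We also find all nim-values of a carry-free version of the game, without extra moves, whose digits form a suitably ordered finite field of odd square order.

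## 1 Introduction

*Subtract-a-square* is played with a heap of tokens. On each turn a player removes a positive square number of them, and a player who cannot move loses. Replacing the squares by another set $S$ of positive integers gives the *subtraction game* with subtraction set $S$. A heap size is *cold* if the player to move loses, and *hot* otherwise. The cold positions form the unique set $C$ with two properties: no move connects two members of $C$, and every position outside $C$ has a move into $C$.

For subtract-a-square, the cold positions
$$0,2,5,7,10,12,15,17,20,22,34,39,44,52,\dots$$
are the greedily chosen set with no square differences. Golomb [7] showed in 1966 that there are $\Omega(\sqrt n)$ of them up to $n$, and we know of no improvement to this order of growth.

Much denser square-difference-free sets exist. Ruzsa [17] built them by fixing a squarefree base $b$ and restricting every second digit to a set with no square differences modulo $b$. Base 5 with the digits $\{0,2\}$ gives about $n^{0.7153}$ elements, and base 65 gives about $n^{0.7331}$. Beigel and Gasarch [3] and Lewko [12] raised the exponent to $0.7334$, and Krachun [10] reached $0.7527$ by a different construction. In the other direction, Green and Sawhney [8] proved the upper bound $O(ne^{-c\sqrt{\log n}})$, and a recent preprint [16] gives a power saving.

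Eppstein [6] computed the cold positions of subtract-a-square up to $2^{30}$. He found that their number grows roughly as $n^{0.7}$, and that their low-order digits in bases 5 and 13 appear to follow Ruzsa's rule. He asked for a theoretical explanation of both observations.

There is an obstacle to any explanation in terms of digits. It is easy to see that no square move connects two members of a Ruzsa set. But a cold set must also be reachable in one move from *every* other position. A winning move has to correct all the bad digits of a position at once, and the square root that specifies the move has only half as many digits as the position. Can the squares do this? And if they can, do they favor one density over another? We show that they can, with very little help, and that the help can select the density. Our results are the following.

- For every $\alpha\in[2/3,\,0.733]$ and every $n_0$, there is a set $T$ of integers larger than $n_0$, with a bounded number of members in each interval $[n,2n]$, such that adding $T$ to the squares gives a game with $\Theta(n^\alpha)$ cold positions up to $n$ (Theorem 10).
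- The cold positions of these games are described exactly by restrictions on their digits in a mixed radix. Ruzsa's rule in any prime base congruent to 1 mod 4 can be made to govern all but an arbitrarily small fraction of the digits, up to translations of blocks of digits (Theorem 9). Every subtraction set with the same cold positions contains $\Omega(\log n)$ non-squares up to $n$ (Proposition 11).
- If the digits belong to a suitably ordered finite field of odd square order, and arithmetic has no carries, then no extra moves are needed. There are $\Theta(n^{3/4})$ cold positions up to $n$, and the largest nim-value is $\Theta(n^{1/4})$ (Theorem 12).

The first two results concern modified games, and they give no new bound for subtract-a-square itself. They do restrict what an explanation of its density can look like. Our games are identical to subtract-a-square throughout the range of any given experiment. Their subtraction sets have the same counting function, the same counts in arithmetic progressions, and the same exponential sums as the squares, all to within $O(\log n)$. Nevertheless, their exponents fill an interval around the observed value.

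The proof uses the circle method to show that a position can move by a square into almost every translate of a Ruzsa set, with a polynomially small fraction of exceptions. A constant number of independent random translates then suffices for all large positions, much as in Lautemann's covering argument [11]. The game-theoretic part of the proof makes a cold set contain these translates, using a bounded number of extra moves at each scale. The construction is probabilistic, and its constants are very large.

## 2 Digit patterns

### 2.1 Patterns

Intervals of digits and positions consist of integers. A *pattern* is a pair $(M,E)$ with $0\in E\subseteq[0,M)$, where $M>1$ has only prime factors congruent to 1 mod 4, that has the following properties.

- **(P1)** No difference of two members of $E$ is a nonzero square modulo $M$.
- **(P2)** For every integer $d$, there is an $e\in E$ such that $d-e$ is a square modulo $M$, possibly zero.
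- **(P3)** For every $d\in[0,M)\setminus E$, there is an $e\in E$ with $e<d$ such that $d-e$ is not congruent modulo $M$ to any member of $E-E$.

Property (P3) says that a bad digit can be repaired by a move that never connects two good digits. Differences of cold positions are used in a similar way by Cassaigne, Duchêne, and Rigo [4]. The *exponent* of the pattern is $\log|E|/\log M$. It is a *square pattern* if $M$ is a perfect square.

Every allowed modulus has a *greedy pattern*. Scan $d=0,1,\dots,M-1$, and keep $d$ unless $d-e$ is a square modulo $M$ for some previously kept $e$. Because $-1$ is a square modulo $M$, the result obeys (P1). The number $e$ that causes $d$ to be rejected proves (P2) and (P3).

**Lemma 1.** *If $(b,D)$ is a pattern and $b$ is squarefree, then $(b^2,\,D+b\cdot[0,b))$ is a pattern. Its digits have greatest common divisor 1, and its exponent $(1+\log_b|D|)/2$ exceeds $1/2$.*

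*Proof.* The new digits are the residues modulo $b^2$ that reduce to members of $D$. So (P2) and (P3) are inherited from $D$. So is (P1), because a square divisible by $b$ is divisible by $b^2$. A prime dividing all the digits would divide $b$, and by (P2) every residue modulo that prime would be a square, which is impossible. In particular $D\ne\{0\}$. ∎

We call this a *Ruzsa pattern* with base $b$. For a prime $p\equiv1\pmod 4$, the Ruzsa pattern *of $p$* is the one obtained from the greedy pattern modulo $p$. For $p=5$ its digits are $0,2,5,7,10,12,15,17,20,22$, the first ten cold positions of subtract-a-square.

### 2.2 Stacking

The *stack* of two square patterns $(M,E)$ and $(M',E')$ is $(MM',E+ME')$. We also need a version in which each low digit shifts the high digits.

We will use the following form of Hensel's lemma. If $p$ is an odd prime and $c$ is a nonzero square modulo $p^v$, then $c$ is an even power of $p$, smaller than $p^v$, times a quadratic residue modulo $p$. Hence $c$ is a square modulo every power of $p$.

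**Lemma 2.** *Let $(M,E)$ and $(M',E')$ be square patterns, and let $\Delta_e$ be an integer for each $e\in E$. The numbers $e+M(\Delta_e+e')$, with $e\in E$ and $e'\in E'$, are distinct modulo $MM'$ and obey (P1) and (P2) for that modulus. The stack, in which all $\Delta_e$ are zero, is a square pattern.*

*Proof.* Distinctness is immediate. Suppose that two of the numbers differ by $a^2$ modulo $MM'$. By (P1) their low digits are equal. Then $a^2/M$ is a perfect square congruent to the difference of their high digits modulo $M'$, so these are equal too.

For (P2), given $d$, choose $e\in E$ such that $c=d-e$ is a square modulo $M$. We define $c_0\equiv c\pmod M$ by the Chinese remainder theorem. For each prime $p\mid MM'$, let $p^v$ and $p^{v'}$ be the exact powers of $p$ in $M$ and $MM'$. Take $c_0\equiv0\pmod{p^{v'}}$ if $p^v\mid c$, and $c_0\equiv c\pmod{p^{v'}}$ otherwise.

For every integer $u$, the number $c_0+Mu^2$ is now a square modulo $p^{v'}$. In the first case this holds because $M$ is a square, and in the second by Hensel's lemma. Choose $e'\in E'$ and $u$ with
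$$(c-c_0)/M-\Delta_e-e'\equiv u^2\pmod{M'}.$$
Then $d-e-M(\Delta_e+e')\equiv c_0+Mu^2$ is a square modulo $MM'$.

For (P3) in the stack, let $d=d_0+Md_1$ with $0\le d_0<M$. If $d_0\notin E$, use the digit supplied by (P3) for $d_0$. Otherwise use $d_0+Me'$, where $e'$ is supplied by (P3) for $d_1$. This works because two members of the stack that differ by a multiple of $M$ have the same low digit. ∎

### 2.3 Delays

Shifts can destroy (P3). To preserve it, we separate the shifted copies widely and make room for them with a third pattern.

Let $(L,A)$ be a square pattern, the *label*, with $A=\{a_0=0,a_1,\dots,a_K\}$. Put $G=10^{K+1}$. Let the *guard* $(H,B)$ be the Ruzsa pattern of a prime congruent to 1 modulo $8\cdot G!$. By quadratic reciprocity, $\pm1,\dots,\pm G$ are nonzero squares modulo $H$. So none of them is congruent to a member of $B-B$, and in particular $\max B<H-G$.

Let $(W,R)$ be any square pattern, and choose *offsets* $s_1,\dots,s_K\in[0,W)$. Define
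$$f_0=0,\qquad f_k=a_k+L(10^kW+s_k)\quad(1\le k\le K),$$
$$F_k=f_k+LR,\qquad F=F_0\cup\dots\cup F_K.$$

**Lemma 3.** *For every choice of offsets, $(LWH,\,F+LWB)$ is a square pattern.*

We call it a *delay pattern*.

*Proof.* Write $E=F+LWB$, $\tau_0=0$, and $\tau_k=10^k$ for $k\ge1$. Then $F_k\subseteq[\tau_kLW,(\tau_k+2)LW)$, so $E\subseteq[0,LWH)$. By Lemma 2, the members of $F$ are distinct modulo $LW$ and obey (P1) and (P2) for that modulus. The same lemma, applied to $(L,A)$ and the stack of $(W,R)$ with $(H,B)$, gives (P1) and (P2) for $E$. It remains to prove (P3) for $d\in[0,LWH)\setminus E$.

Suppose first that $d>\max F$. If $d$ is not congruent modulo $LW$ to a member of $F$, choose $f\in F$ such that $d-f$ is a nonzero square modulo $LW$. By (P1) for $F$, the digit $e=f$ works. Otherwise $d=f+LW\beta$ with $f\in F$ and $\beta\in[0,H)\setminus B$. Then $e=f+LW\beta'$ works, where $\beta'$ is supplied by (P3) for $\beta$.

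Now suppose that $d\le\max F$. It is enough to find $f\in F$ with $f<d$ and $d-f\notin F-F$ as an integer. Indeed, $d-f$ is within $GLW$ of every member of $F-F$, so by the choice of guard it can be congruent to a member of $E-E$ only if it belongs to $F-F$.

If $d\notin F-F$, take $f=0$. Otherwise $d\in F_k-F_{k'}$ with $k\ge k'$, and if $k=k'$ we may take both to be zero. We use the following observation. If $\tau$ is a multiple of 10, and a member of $F_u-F_{u'}$ lies within $3LW$ of $\tau LW$, then $\tau=\tau_u-\tau_{u'}$.

If $k'=0$, then $d=f_k+Lz$ with $|z|<W$ and $z\notin R$. This leaves three cases.

1. If $k'=0$ and $z>0$, let $r\in R$ be supplied by (P3) for $z$, and take $f=f_k+Lr$. The multiples of $L$ in $F-F$ are exactly $L(R-R)$, and $d-f=L(z-r)$ is not one of them.
2. If $k'=0$ and $z<0$, then $k>0$. Take $f=L\max R$. The positive number $d-f$ is within $2LW$ of $\tau_kLW$, so it could only belong to $F_k-F_0$. But it is smaller than every member of that set.
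3. If $k>k'>0$, take $f=f_{k'}$. Then $d-f$ is positive and within $3LW$ of $(10^k-2\cdot10^{k'})LW$. The last nonzero decimal digit of $10^k-2\cdot10^{k'}$ is 8, whereas that of a positive difference $\tau_u-\tau_{u'}$ is 1 or 9. ∎

### 2.4 Levels

We can now describe the intended cold positions. Fix a square pattern $(M_0,E_0)$ and a finite nonempty family $\mathcal F$ of Ruzsa patterns, with largest base $b$.

Write $\|\xi\|$ for the distance from $\xi$ to the nearest integer, and $\mathrm e(\xi)=\exp(2\pi i\xi)$. For a finite set $X$ of integers, put
$$\widehat X(\xi)=\frac1{|X|}\sum_{x\in X}\mathrm e(x\xi).$$

The order in which we choose constants matters. The following ones depend only on $\mathcal F$.

- Choose $0<\gamma<1/2$ such that every member of $\mathcal F$ has exponent greater than $1-\gamma$.
- Choose $0<\lambda<1$ such that $|\widehat E(\xi)|\le\lambda$ for each digit set $E$ in $\mathcal F$, whenever $\|\xi\|\ge1/(8b^2)$. This is possible because the digits include 0 and have greatest common divisor 1.
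- Choose $\epsilon>0$ such that $(2b^2)^{\epsilon n}\sum_{u\le\epsilon n}\binom nu\le2^{n/8}$ for all $n\ge1$. Then choose an integer $m$ with $\lambda^{\epsilon m}\le1/4$.
- Set
$$\eta=\frac{1-2\gamma}{12},\qquad\kappa=\min\Bigl\{\frac\eta5,\ \frac1{3m\log_2(2b^2)}\Bigr\},\qquad\delta=\kappa\eta.$$

Next, let the label $(L,A)$ be a stack of enough copies of the Ruzsa pattern of 5 that $K\ge4/\delta$, and choose a guard $(H,B)$ for it. Let $\Pi$ be the set of primes that divide $M_0LH$ or a modulus in $\mathcal F$.

For $p\in\Pi$, the *$p$-run* is a stack of $\prod_{q\in\Pi}q$ copies of the Ruzsa pattern of $p$. Its digits represent every residue modulo the product of the other primes in $\Pi$. To see this, note that they include all subset sums of the place values $p,p^3,p^5,\dots$. Each of these is a unit, so it enlarges the set of represented residues until that set is complete. The *mixer* is a stack of one $p$-run for each $p\in\Pi$. Let $J$ be $LH$ times its modulus.

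Finally, choose a large integer $\ell$. For each $j\ge1$, we build the *level* $(M_j,E_j)$ in three steps.

1. Choose any member of $\mathcal F$, and let $(W_j,R_j)$ be a stack of $\ell$ copies of it. We call the digits of these copies the *main digits*.
2. Form the delay pattern of $(W_j,R_j)$, with offsets $s_{j,1},\dots,s_{j,K}\in[0,W_j)$.
3. Stack the mixer on top.

Each level is a square pattern with $M_j=JW_j$. We require $\ell$ to be large enough that, for every choice in step 1,
$$|R_j|\ge M_j^{1-\gamma},\qquad W_j\ge M_j^{1-\delta},\qquad 2Jb^2\le2^{\ell/8}.\tag{1}$$

Let $P_j=M_0\cdots M_{j-1}$, with $P_0=1$. Let $C$ be the set of nonnegative integers whose $j$th digit, in the mixed radix $M_0,M_1,\dots$, belongs to $E_j$ for every $j$. Define $C_i$ in the same way from the levels $i,i+1,\dots$, so that $C_0=C$.

## 3 Winning moves

Suppose that the lowest bad digit of a position $x$ is at level $i$, and put $w=\lfloor x/P_i\rfloor$. If $w-a^2\in C_i$, then subtracting the square $P_ia^2$ takes $x$ into $C$.

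In Sections 3.1–3.3 we therefore fix $i$ and a sufficiently large $w$ with $w\bmod M_i\notin E_i$, and look for such an $a$. Implied constants, the meaning of "sufficiently large," and the rates of $o(1)$ terms may depend on the fixed patterns and on $\ell$. They do not depend on $i$ or on the offsets.

### 3.1 Low-order digits

We first remove the congruence obstructions at the primes in $\Pi$.

**Lemma 4.** *There is a number $y_0\in C_i$ with $y_0<M_iM_{i+1}$, depending only on $w$ and on levels $i$ and $i+1$, such that $w-y_0=g^2u$, where $g^2\mid M_iM_{i+1}$ and $u$ is a nonzero quadratic residue modulo every prime in $\Pi$.*

*Proof.* By (P2), there is a digit $y$ of the stack of these two levels such that $w-y$ is a square modulo $M_iM_{i+1}$. Since $w$ has a bad digit at level $i$, there is a prime $q$ whose exact power in $M_i$ does not divide $w-y$.

Let $M'$ be the place value, in this stack, at which the $q$-run of level $i+1$ begins. It is a perfect square. Put $y'=y\bmod M'$, so that $w-y'$ is a square modulo $M'$. We take $y_0=y'+M'r$ for a digit $r$ of the $q$-run.

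For $p\in\Pi$, let $p^v$ be the exact power of $p$ in $M'$. If $p^v\nmid w-y'$, then Hensel's lemma shows that $w-y_0$ has the required form at $p$, for every $r$. This case includes $p=q$. For all remaining primes, choose $r$ so that $(w-y_0)/p^v\equiv1\pmod p$. The $q$-run has a digit that meets these conditions simultaneously. ∎

Choose the least $j_1$, and then the least $j_2$, such that
$$P=M_i\cdots M_{j_1-1}\ge w^\eta,\qquad N=M_{j_1}\cdots M_{j_2-1}\ge w^{1-2\eta}.$$
Then $P=\Theta(w^\eta)$, $N=\Theta(w^{1-2\eta})$, and $j_1\ge i+3$. We call the levels $j_1,\dots,j_2-1$ the *middle levels*. We will move to a position $y_0+Pv$ with $v\in C_{j_1}\cap[0,N)$. Every such position belongs to $C_i$.

Put $\nu=P/g^2$. Its prime factors are exactly the members of $\Pi$, so $u$ has a square root modulo $\nu$. Choose one, $\mu$, with $\sqrt u-\nu<\mu\le\sqrt u$. Then $\gcd(2\mu,\nu)=1$. The integer polynomial
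$$v(z)=\frac{u-(\mu-\nu z)^2}{\nu}=v(0)+2\mu z-\nu z^2$$
has the property that $w-y_0-Pv(z)=g^2(\mu-\nu z)^2$ is always a square.

We have $0\le v(0)<2\sqrt w$. On the range $0\le z\le\mu/\nu$, the polynomial increases to a value of order $w^{1-\eta}$, which is much larger than $N$, and $\mu z\le v(z)-v(0)\le2\mu z$. Let $Z$ be the largest integer in this range with $v(Z)<N$, and put
$$V=\{v(1),\dots,v(Z)\}\subseteq[0,N).$$
Then $Z=\Theta(w^{1/2-2\eta})$. Both $\nu Z^2$ and $\sqrt w$ are $O(Nw^{-\eta})$, so
$$2\mu Z=N\bigl(1+O(w^{-\eta})\bigr),\qquad v(z)=Nz/Z+O(Nw^{-\eta})\quad(1\le z\le Z).\tag{2}$$
Our goal is to show that $V$ meets $C_{j_1}$.

### 3.2 Middle digits

For a middle level $j$, let $P'_j=M_{j_1}\cdots M_{j-1}$. The set
$$\Gamma=\Bigl\{\sum_{j_1\le j<j_2}P'_jLr_j\ :\ r_j\in R_j\Bigr\}\subseteq[0,N)$$
uses only main digits, and it does not depend on the offsets. We need two estimates for its Fourier transform. They adapt methods for integers with missing digits due to Dartyge and Mauduit [5], Konyagin [9], and Maynard [13]. We give proofs because we need exponents that depend only on $\mathcal F$.

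A *frequency* is a multiple $\theta$ of $1/N$, taken modulo 1. Its *height* is
$$h(\theta)=\min_{q\ge1}\max\{q,\ N\|q\theta\|\}.$$
A frequency of height at most $U$ can be written as $c/q+\beta$, with $c/q$ reduced, $q\le U$, and $|\beta|\le U/(qN)$.

**Lemma 5.** *For $U\ge1$,*
$$\sum_{h(\theta)\le U}|\widehat\Gamma(\theta)|^2=O\bigl(\min\{U^{2\gamma},N^\gamma\}\bigr).$$

*Proof.* By Parseval's identity and (1), the sum over all frequencies is $N/|\Gamma|\le N^\gamma$. So we may assume that $U\le\sqrt N/4$.

Consider the denominators $Q\le q<2Q$, where $Q\le U$ is a power of two, and put $X=U/Q$. The corresponding frequencies lie on arcs of radius $X/N$ around the fractions $c/q$. Since $16Q^2X\le N$, these arcs are at least $1/(8Q^2)$ apart.

Take as many of the lowest middle levels as possible with product $Y_1\le Q^2$, and as many of the highest as possible with product $Y_2\le X$. These two groups are disjoint, $Y_1=\Theta(Q^2)$, and $Y_2=\Theta(X)$. Let $\Gamma_1$ and $\Gamma_2$ be their contributions to the sumset $\Gamma$. Then $|\widehat\Gamma|\le|\widehat\Gamma_1|\,|\widehat\Gamma_2|$.

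Since $\Gamma_2\subseteq(N/Y_2)\cdot[0,Y_2)$, the sum of $|\widehat\Gamma_2|^2$ over $Y_2$ consecutive frequencies is $Y_2/|\Gamma_2|\le Y_2^\gamma$. Its sum over one arc is therefore $O(X^\gamma)$.

The large sieve inequality [14] says that, for $\Gamma_1\subseteq[0,Y_1)$, the sum of $|\widehat\Gamma_1|^2$ over points at least $\Delta$ apart modulo 1 is at most $(Y_1+1/\Delta)/|\Gamma_1|$. So the maxima of $|\widehat\Gamma_1|^2$ on the arcs add up to $O(Q^{2\gamma})$.

These denominators thus contribute $O(Q^{2\gamma}X^\gamma)=O((QU)^\gamma)$. Summing over $Q$ gives the result. ∎

For a fraction $c/q$, let $\Phi(c/q)$ be the maximum of $|\widehat\Gamma(c/q+\beta)|$ over $|\beta|\le N^{\kappa-1}$.

**Lemma 6.** *Summing over the reduced fractions $c/q\in(0,1)$ whose denominators are at most $N^\kappa$ and have no prime factor in $\Pi$, we have*
$$\sum q^{-1/2}\,\Phi(c/q)=o(1/\log N).$$

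*Proof.* Let $\pi_1<\pi_2<\cdots$ be the place values of the main digits in $\Gamma$. Then $\widehat\Gamma(\theta)$ is a product of factors $\widehat E(\pi_t\theta)$, where each $E$ is a digit set from $\mathcal F$.

The ratios $\rho_t=\pi_{t+1}/\pi_t$ are integers, each at least 25. They are at most $b^2$, except at the last main digit of a level, where they are at most $Jb^2$. By (1), $\pi_t=O((2b^2)^t)$. We will use only indices with $\pi_{t+1}\le\sqrt N$. For these, $\pi_t\beta=o(1)$.

We first make an observation. Let $\xi$ be a non-integer rational whose denominator is at most $25^n$ and has no prime factor in $\Pi$. Then any $n$ consecutive indices include one with
$$\|\pi_t\xi\|>1/(2\rho_t).\tag{3}$$
Otherwise $\|\pi_{t+1}\xi\|=\rho_t\|\pi_t\xi\|$ at each of them, and a distance that starts at no less than $25^{-n}$ would grow to at least 1.

Suppose that $q\le2(\log N)^5$. We have $\Omega(\log N)$ indices available, so (3) holds for $\xi=c/q$ at $\Omega(\log N/\log\log N)$ of them. Each gives a factor whose absolute value is bounded away from 1. Thus $\Phi(c/q)\le\exp(-\Omega(\log N/\log\log N))$, and these fractions contribute $o(1/\log N)$.

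For the larger denominators it suffices to prove that
$$\sum_{Q\le q<2Q}\Phi(c/q)=O(Q^{1/4})\qquad(1\le Q\le N^\kappa),\tag{4}$$
where the sum is over both $c$ and $q$. Their total contribution will then be $O((\log N)^{-5/4})$.

Put $n=\lceil\log_2(2Q)\rceil$, and divide the first $mn$ indices into $m$ stretches of length $n$. They are all available, because $\pi_{mn+1}=O(N^{1/3})$ by the choice of $\kappa$. Call $t$ *active* for $c/q$ if $\|\pi_tc/q\|>1/(4b^2)$. An active index gives a factor of absolute value at most $\lambda$. A fraction with more than $\epsilon n$ active indices in every stretch therefore has $\Phi(c/q)\le\lambda^{\epsilon mn}\le1/(4Q^2)$. Such fractions contribute at most 1 to (4).

Now fix a stretch, and count the fractions that have at most $\epsilon n$ active indices in it. For each such fraction, record its active indices in the stretch. At each index $t$ of the stretch that is active or ends a level, also record which of $2\rho_t$ equal parts of the unit interval contains the fractional part of $\pi_tc/q$.

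If two fractions have the same record, their difference $\xi$ obeys $\|\pi_t\xi\|\le1/(2\rho_t)$ throughout the stretch. Its denominator is at most $4Q^2\le25^n$, so by (3) the fractions are equal. By (1) and the choice of $\epsilon$, the number of records is at most
$$\Bigl(\sum_{u\le\epsilon n}\binom nu\Bigr)(2b^2)^{\epsilon n}(2Jb^2)^{n/\ell+1}=O(2^{n/4})=O(Q^{1/4}).$$
Summing over the $m$ stretches proves (4). ∎

### 3.3 Almost all translates

**Lemma 7.** *For all but $O(N^{1-2\delta})$ residues $\sigma$ modulo $N$, the sets $V$ and $\sigma+\Gamma$ intersect modulo $N$.*

*Proof.* The size of the intersection, multiplied by $N/(|V|\,|\Gamma|)$, is
$$\sum_\theta\widehat V(\theta)\,\overline{\widehat\Gamma(\theta)}\,\mathrm e(-\sigma\theta).\tag{5}$$
The term $\theta=0$ is 1. We show that the other frequencies of height at most $N^\kappa$ contribute $o(1)$ for every $\sigma$, and that the rest are small in mean square.

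*Small heights.* There are $O(N^{3\kappa})$ of these frequencies. Write one as $\theta=c/q+\beta$, with $c/q$ reduced, $q\le N^\kappa$, and $|\beta|\le N^{\kappa-1}$. Using (2) to approximate $\beta v(z)$, and splitting $z$ into residue classes modulo $q$, gives
$$\widehat V(\theta)=\mathcal G(c/q)\int_0^1\mathrm e(\beta Nt)\,dt+O\bigl(N^\kappa w^{-\eta}+N^{2\kappa}/Z\bigr),$$
where
$$\mathcal G(c/q)=\frac1q\sum_{z\bmod q}\mathrm e\bigl(cv(z)/q\bigr).$$
Since $\kappa\le\eta/5$, the errors add up to $o(1)$. For the main terms there are three cases.

- If $q=1$ and $\theta\ne0$, then $\beta N$ is a nonzero integer and the integral vanishes.
- If $q$ has a prime factor $p\in\Pi$, then $\mathcal G(c/q)=0$. Indeed, in
$$v(z)-v(z')=(z-z')\bigl(2\mu-\nu(z+z')\bigr)$$
the second factor is never divisible by $p$. So $v$ permutes the residues modulo each power of $p$, and the corresponding Chinese remainder factor of $\mathcal G$ is zero.
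- Otherwise $\gcd(q,\nu)=1$, and the standard Gauss sum bound gives $|\mathcal G(c/q)|\le\sqrt{2/q}$. For a fixed $c/q$, the absolute values of the integrals add up to $O(\log N)$. By Lemma 6, these terms contribute $o(1)$ to (5).

*Large heights.* We use the quadratic case of Baker's form of Weyl's inequality [2, Theorem 5.1]. Fix $\delta>0$, let $Z$ be sufficiently large, and suppose that
$$Y=\Bigl|\sum_{z=1}^Z\mathrm e(\alpha_2z^2+\alpha_1z)\Bigr|\ge Z^{1/2+\delta}.$$
Then there is a positive integer $q\le U=Z^\delta(Z/Y)^2$ with $\|q\alpha_1\|\le U/Z$ and $\|q\alpha_2\|\le U/Z^2$.

Let $\widehat V(\theta)\ne0$, put $U=Z^\delta|\widehat V(\theta)|^{-2}$, and suppose that $U\le w^{1/2-5\eta}$. Then $U\le Z^{1-\delta}$, so the inequality applies. It gives $q\le U$ with
$$\|q\nu\theta\|\le U/Z^2,\qquad\|2q\mu\theta\|\le U/Z.$$
Write $q\theta=c/\nu+\beta$ with $|\beta|\le U/(\nu Z^2)$. Both $|2\mu\beta|$ and $U/Z$ are $O(w^{-2\eta})$, so $\|2\mu c/\nu\|<1/\nu$. Since $\gcd(2\mu,\nu)=1$, it follows that $\nu\mid c$.

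Therefore $|2\mu\beta|=\|2q\mu\theta\|\le U/Z$. By (2) we get $\|q\theta\|\le2U/N$, and so $h(\theta)\le2U$. Allowing also for the case $U>w^{1/2-5\eta}$, we have shown that every frequency obeys
$$|\widehat V(\theta)|^2=O\Bigl(N^\delta\bigl(h(\theta)^{-1}+N^{-1/2+5\eta}\bigr)\Bigr).$$
Grouping the heights into dyadic ranges and using Lemma 5 gives
$$\sum_{h(\theta)>N^\kappa}|\widehat V(\theta)\widehat\Gamma(\theta)|^2=O\Bigl(N^\delta\bigl(N^{-\kappa(1-2\gamma)}+N^{\gamma-1/2+5\eta}\bigr)\Bigr)=O\bigl(N^{-11\delta}+N^{\delta-\eta}\bigr).$$
This is $O(N^{-2\delta})$. By Parseval's identity it is the mean square, over $\sigma$, of the contribution of these frequencies to (5). That contribution can reach $1/2$ in absolute value for only $O(N^{1-2\delta})$ residues. For all other residues, (5) is nonzero. ∎

### 3.4 All positions

Now choose all offsets independently and uniformly at random. Say that the pair $(i,w)$ *fails* if $w\bmod M_i\notin E_i$ and there is no integer $a$ with $w-a^2\in C_i$.

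**Lemma 8.** *For all sufficiently large $w$, uniformly in $i$, the pair $(i,w)$ fails with probability at most $w^{-3}$.*

*Proof.* Condition on levels $i$ and $i+1$, and assume that $w\bmod M_i\notin E_i$. This determines $V$, and hence the exceptional residues in Lemma 7. For $1\le k\le K$, put
$$\sigma_k=\sum_{j_1\le j<j_2}P'_j\bigl(a_k+L(10^kW_j+s_{j,k})\bigr).$$
The members of $\sigma_k+\Gamma$ have a digit from $F_k$ at every middle level, with guard and mixer digits zero. So $\sigma_k+\Gamma\subseteq C_{j_1}\cap[0,N)$. If $(i,w)$ fails, all $K$ of the numbers $\sigma_k$ must be exceptional.

These numbers are independent. By (1), each is uniformly distributed over $\prod W_j\ge N^{1-\delta}$ distinct residues. The probability of failure is therefore $O(N^{-K\delta})=O(N^{-4})$. Since $\eta<1/12$, this is $O(w^{-10/3})$. ∎

We are ready to make $C$ the cold set of a game.

**Theorem 9.** *Fix a square pattern $(M_0,E_0)$ and a finite nonempty family $\mathcal F$ of Ruzsa patterns. For every sufficiently large $\ell$, and every assignment of members of $\mathcal F$ to the levels $j\ge1$, there are offsets and a set $T$ of positive integers with the following properties.*

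1. *The set $T$ has a bounded number of members in each interval $[n,2n]$.*
2. *The subtraction game whose moves are the positive squares and the members of $T$ has exactly the set $C$ of Section 2.4 as its cold positions.*

*Proof.* We first choose offsets for which no pair $(i,w)$ with $w>w_0$ fails, where $w_0$ is a large constant. We use the Lovász local lemma [1, Lemma 5.1.1]. It says that finitely many events can all be avoided if they have weights $x_{\mathcal E}\in[0,1)$ such that $\Pr(\mathcal E)\le x_{\mathcal E}\prod(1-x_{\mathcal E'})$, where the product is over the other events that share an underlying random variable with $\mathcal E$.

Give the failure of $(i,w)$ the weight $w^{-2}$. This event depends only on levels $i$ through $i+\lfloor\log_2w\rfloor$. For large $w_0$, the events that involve any one level have total weight at most
$$\sum_{w>w_0}(1+\log_2w)\,w^{-2}\le1/4.$$
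So the product for $(i,w)$ is at least $(3/4)^{1+\log_2w}\ge1/w$, and Lemma 8 gives the required inequality. Each offset has finitely many values, and each event depends on finitely many offsets. By compactness, one choice of offsets avoids all the events.

Next we repair the small pairs. For each $i\ge0$ and each $w\le w_0$ with $w\bmod M_i\notin E_i$, let $e\in E_i$ be supplied by (P3) for $w\bmod M_i$, and put $P_i(w-e)$ into $T$. Every member of $T$ has the form $P_iu$ with $1\le u\le w_0$. Since $P_{i+1}>2P_i$, each interval $[n,2n]$ contains at most $w_0$ of them.

Every position $x\notin C$ has a move into $C$. Let $i$ be the level of its lowest bad digit, and let $w=\lfloor x/P_i\rfloor$. If $w>w_0$, there is such a move by a square $P_ia^2$. Otherwise the move $P_i(w-e)$ leaves $(x\bmod P_i)+P_ie\in C$.

No move connects two members of $C$. For squares this follows from (P1) for a stack of sufficiently many levels. If two members differed by a move $P_i(w-e)$ of $T$, their digits below level $i$ would agree, and their digits at level $i$ would differ by $w-e$ modulo $M_i$. This contradicts the choice of $e$. ∎

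For example, let $\mathcal F$ consist of the Ruzsa pattern of 5. As $\ell$ grows, the main digits fill all but a vanishing fraction of each level. The growth exponent of the cold positions tends to $\log_{25}10\approx0.7153$, the value that Eppstein compared with his data.

## 4 Number of cold positions

### 4.1 Choosing the exponent

To obtain an interval of exponents, we need one sparse pattern and one dense pattern.

The Paley graph on 797 vertices is self-complementary and has no clique of size 10. This is the source of Shearer's Ramsey bound $R(10,10)\ge798$ [19]. The greedy pattern modulo 797 therefore has at most nine digits. Since $9^3<797$, the Ruzsa pattern of 797 has exponent less than $2/3$.

For the dense pattern we use an affine image of Ruzsa's set modulo 65, chosen to obey (P3):
$$D=\{0,2,5,24,43,46,48\}.$$
Its nonzero differences modulo 65 are $\pm2,\pm3,\pm17,\pm22,\pm27$, which are non-squares modulo 5, and $\pm5,\pm19,\pm21,\pm24$, which are non-squares modulo 13. This proves (P1).

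The Paley graph on 13 vertices has independence number 3. So a set obeying (P1) modulo 65 has at most three members in any two consecutive classes modulo 5, and at most seven in all. Thus $D$ is maximal, which gives (P2).

For (P3), use $e=0$ when $d$ is not a difference modulo 65, use $e=5$ when $d\in\{19,21,62\}$, and use $e=2$ otherwise. The resulting Ruzsa pattern has exponent $(1+\log_{65}7)/2>0.733$.

**Theorem 10.** *For every $\alpha\in[2/3,\,0.733]$ and every $n_0$, there is a set $T$ of positive integers larger than $n_0$, with a bounded number of members in each interval $[n,2n]$, such that the subtraction game whose moves are the positive squares and the members of $T$ has $\Theta(n^\alpha)$ cold positions up to $n$. The constants may depend on $\alpha$ and $n_0$.*

*Proof.* Every positive non-square is a non-residue modulo some prime congruent to 1 mod 4, by quadratic reciprocity and Dirichlet's theorem. So we can choose a perfect square $M_0>n_0$, composed of such primes, modulo which no non-square in $[1,n_0]$ is a square. Let $(M_0,E_0)$ be its greedy pattern, and let $\mathcal F$ consist of the two Ruzsa patterns above.

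For large $\ell$, one of the two kinds of level has exponent below $\alpha$ and the other has exponent above $\alpha$. These exponents do not depend on the offsets. Use the dense kind at level $j$ when $\prod_{i<j}|E_i|<P_j^\alpha$, and the sparse kind otherwise. Then $\prod_{i<j}|E_i|=\Theta(P_j^\alpha)$. This product is the number of members of $C$ below $P_j$. Since the ratios $P_{j+1}/P_j$ are bounded, $|C\cap[0,n]|=\Theta(n^\alpha)$.

Apply Theorem 9, and discard any squares from $T$. The extra moves from levels $i\ge1$ are at least $M_0>n_0$. At level 0, choose for each bad digit a number $e$ that caused the greedy pattern to reject it. The resulting extra moves are squares modulo $M_0$, so they also exceed $n_0$. ∎

The same proof has two further consequences. If we alternate rapidly lengthening sequences of sparse and dense levels, then $\log|C\cap[0,n]|/\log n$ has lower limit below $2/3$ and upper limit above $0.733$. Such a game has no growth exponent at all. Also, if the Paley graphs of infinitely many primes $p$ have clique number $p^{o(1)}$, as is widely conjectured, then Theorem 10 holds for all $\alpha\in(1/2,\,0.733]$.

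### 4.2 Number of extra moves

Subtract-a-square first departs from the base-5 rule at position 34. This small obstruction recurs at every scale, and it shows that our cold sets cannot be produced with asymptotically fewer non-squares.

**Proposition 11.** *Let $C$ be any set constructed as in Section 2.4. Every subtraction set whose cold positions are $C$ contains $\Omega(\log n)$ non-squares up to $n$.*

*Proof.* Let $Q$ be the place value at which the 5-run of some level begins. The position $34Q$ is hot. A winning move from it leads to $y+Qr$, where $y\in C\cap[0,Q)$ and $r\in\{0,2,5,7,10,12,15,17,20,22\}$.

If this move were a square, then $-y$ would be a square modulo $Q$. Property (P1) for the stack below the 5-run would give $y=0$, and then $34-r$ would be a square. It is not a square for any of the ten values of $r$. So there is a non-square move in $(11Q,34Q]$. These intervals are disjoint for different levels, and $\Omega(\log n)$ of them lie below $n$. ∎

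## 5 Subtraction without carries

Golomb [7] solved the game whose moves are the sums of distinct powers of four, and Eppstein [6] asked why it has so many fewer cold positions than subtract-a-square. Read in binary, its moves are the squares of polynomials over $\mathbb F_2$, where squaring is linear. For comparison, we solve a polynomial version of subtract-a-square in odd characteristic. Ruzsa's construction was previously adapted to polynomials by Naslund [15].

Let $r$ be an odd prime power, and let $\omega$ be a non-square in $\mathbb F_{r^2}$. Choose an $\mathbb F_r$-linear map $\chi:\mathbb F_{r^2}\to\mathbb F_r$ with kernel $\omega\mathbb F_r$. Every member of $\mathbb F_r$ is a square in $\mathbb F_{r^2}$, so $\chi(a^2)\ne0$ whenever $a\ne0$.

Number the members of $\mathbb F_r$ from $0$ to $r-1$, beginning with zero. Number those of $\mathbb F_{r^2}$ from $0$ to $r^2-1$, beginning with zero and in nondecreasing order of $\chi$. The base-$r^2$ digits $x_i$ of a heap size now define a polynomial $x=\sum x_it^i$. In *carry-free subtract-a-square*, a move replaces $x$ by $x-f^2$, for a polynomial $f\in\mathbb F_{r^2}[t]$, provided that the heap becomes smaller. As usual, the *nim-value* of a position is the least nonnegative integer that is not the nim-value of a position reachable from it in one move.

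**Theorem 12.** *With this ordering of digits, the nim-value of $x$ is $\sum_i\chi(x_{2i})r^i$. In particular, among the first $n=r^{4k}$ positions, exactly $n^{3/4}$ are cold, and the largest nim-value is $n^{1/4}-1$.*

*Proof.* For $f$ of degree at most $k$, let $\Psi(f)\in\mathbb F_r^{k+1}$ list the values of $\chi$ on the coefficients of $1,t^2,\dots,t^{2k}$ in $f^2$. The leading coefficient of $f^2$ shows that $\Psi(f)\ne0$ for $f\ne0$. So every move changes the claimed value.

The map $\Psi$ consists of $k+1$ quadratic forms in $2k+2$ variables over $\mathbb F_r$. The Chevalley–Warning theorem [18] says that forms of positive degree over a finite field have a nontrivial common zero when the number of variables exceeds the sum of the degrees. For any $c\in\mathbb F_r^{k+1}$, it gives a nontrivial solution of $\Psi(f)=cz^2$ with $z\in\mathbb F_r$. Necessarily $z\ne0$, and then $\Psi(f/z)=c$. So $\Psi$ is onto.

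Now take a target smaller than the claimed value of $x$, and let $k$ be the highest base-$r$ position at which they differ. Choose $f$ of degree at most $k$ such that $x-f^2$ has the target as its claimed value. The digits above position $2k$ are unchanged. The value of $\chi$ on digit $2k$ decreases, so that digit decreases and the move is legal. The formula follows by induction, and the two counts follow from the formula. ∎

The cold positions of this game have exactly the form suggested by Eppstein's experiments: square-difference-free digits in even positions, and arbitrary digits in odd positions.

## 6 Conclusions

We have shown that the squares can sustain cold sets built from Ruzsa's digit rule. A position in our games has a winning square move unless its lowest bad digit is within a bounded distance of its leading digit. A bounded number of extra moves at each scale handles the remaining positions, and these few moves decide which bases appear and how dense the cold positions are.

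For subtract-a-square itself, it remains open whether there are at least $n^{1/2+c}$ cold positions for some $c>0$, and whether a growth exponent exists. Proposition 11 applies only to the cold sets constructed here, so it is also open whether finitely many extra moves can produce a game with a provable exponent. Finally, we do not know whether a sparse set of extra moves can give a digit formula for all the nim-values of an integer game, like the one that holds without carries.
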